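# Reducing Conjunctions of Conditional Events to Shorter Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the conjunction of $n$ conditional events, in the sense of Gilio and Sanfilippo, can be replaced by a linear combination of shorter conjunctions. Arbitrary auxiliary conditional events are allowed, but the coefficients must not depend on the probability assessment. With each finite p-consistent family, under any logical relations, we associate a linear combination $\mathcal N$ of conditional events and an integer $k\le n$. We prove that the conjunction is a polynomial of degree $k$ in $\mathcal N$, with products computed by conjunction, and that conjunctions of fewer than $k$ conditional events cannot represent it. For every $r$, the least uniform error attainable with conjunctions of at most $r$ conditional events equals the least uniform error of a polynomial of degree at most $r$ for the product of $k$ Boolean variables. We also characterize the case $k=n$. Then we show that the previsions $z$ of the conjunction and $\nu$ of $\mathcal N$ satisfy $\max\{1-\nu,0\}\le z\le e^{-\nu}$, and that these are the best bounds in terms of $\nu$ alone. Finally, on an algebra with $m$ atoms, we give a basis for the combinations of each length, and we show that $\lfloor m/2\rfloor$ is the least length which represents all compound conditionals.

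## 1 Introduction

Conditional events were introduced by de Finetti [5] as three-valued objects, and many ways of conjoining them have been proposed since (see, e.g., [1, 17, 21]). In the setting of coherence, Gilio and Sanfilippo [10] defined the conjunction of $n$ conditional events as a conditional random quantity. They proved the Fréchet-Hoeffding bounds for it and used it to characterize p-entailment. Later work established an inclusion-exclusion formula [11], the sharpness of those bounds under logical independence [12], and the agreement of the theory with the Boolean algebras of conditionals of Flaminio, Godo and Hosni [7, 8, 9].

Several conjunctions examined in [10] turn out to equal shorter ones. The conclusion of a p-valid rule can be dropped from its conjunction with the premises, and the three premises of Weak Transitivity conjoin to a single conditional event. On the other hand, it is observed there that $C\wedge(C|A)$ differs from the conditional event $C|(A\vee\overline C)$ which it resembles. This suggests a question which, to our knowledge, has not been studied: *how many conditional events must really be conjoined in order to reproduce a given conjunction?* In betting terms, we want to replace a bet on a long conjunction, exactly or approximately, by bets with fixed stakes on short ones.

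We answer the question for every finite p-consistent family, with no assumption of logical independence. The answer depends on a single integer $k$, the *order* of the family. It comes from a linear combination $\mathcal N$ of ordinary conditional events, which we call the *exit count*. The exit count also gives the best linear lower bound on the conjunction among those which are exact when all the conjuncts have probability 1, and it gives an exponential upper bound.

We use some known tools, credited where they occur: the representation of compound conditionals by rankings [7, 8, 9], the inversion formula of random utility theory [2, 6], and the symmetrization of polynomials [22].

Section 2 recalls conjunction and its representation by rankings. Section 3 introduces the exit count and the order. In Section 4 we solve the exact and the approximate reduction problems, and we characterize the conjunctions which cannot be shortened. Section 5 contains the bounds on the prevision. In Section 6 we treat all compound conditionals on a given algebra. In Section 7 we return to some inference rules of [10], and Section 8 summarizes the results. The longer proofs are collected in Appendix A.

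## 2 Some Preliminaries

All events belong to a finite Boolean algebra. We denote by $\Omega$ the set of its $m$ atoms, or constituents, and we identify events with subsets of $\Omega$. We write $AB$, $A\vee B$ and $\overline A$ for intersection, union and complement. Conditioning events are nonempty.

### 2.1 Coherent assessments and conjunction

A *conditional probability* $P$ assigns to each $H\neq\emptyset$ a probability $P(\cdot|H)$ concentrated on $H$, in such a way that $P(E|U)=P(E|H)P(H|U)$ whenever $E\subseteq H\subseteq U$. Conditioning events may have probability zero (see, e.g., [4]).

Let $\mathcal F=\{E_1|H_1,\dots,E_n|H_n\}$. For $S\subseteq\{1,\dots,n\}$ and $w\in\Omega$ we set $H_S=\bigvee_{i\in S}H_i$ and $S(w)=\{i\in S:w\notin H_i\}$. Starting from $x_\emptyset=1$, the conjunctions $\mathcal C_S$ of [10, Definition 5] and their previsions $x_S$ are given recursively by

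$$
\mathcal C_S(w)=\begin{cases}0,&\text{if } w\in\overline{E}_iH_i\text{ for some } i\in S,\\ x_{S(w)},&\text{otherwise,}\end{cases}
\qquad
x_S=\sum_{w\in H_S}\mathcal C_S(w)P(w|H_S)\quad(S\ne\emptyset). \tag{1}
$$

We write $\mathcal C(\mathcal F)$ for $\mathcal C_{\{1,\dots,n\}}$ and $\mathbb P$ for prevision. By the extension theorem for coherent previsions (see, e.g., [12, Theorem 6]), every coherent assessment on finitely many conjunctions and their subconjunctions arises through (1) from some $P$. Conversely, every $P$ yields a coherent assessment. Thus "for every coherent assessment" means "for every $P$".

The family $\mathcal F$ is *p-consistent* if some $P$ gives probability 1 to all its members.

**Definition 1.** A *combination of length at most $r$* is a finite sum $Y=\sum_jc_j\,\mathcal C(\mathcal G_j)$, where each $\mathcal G_j$ is a family of at most $r$ conditional events and the real numbers $c_j$ do not depend on $P$. The empty conjunction is the constant 1. Equalities and inequalities between combinations are required to hold for every $P$ and at every constituent.

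### 2.2 Rankings

A *ranking* is a list $\sigma=(\sigma_1,\dots,\sigma_m)$ of all the constituents. Its *initial segments* are the sets $\sigma[t]=\{\sigma_1,\dots,\sigma_t\}$, $0\le t\le m$. We set $\widehat{E|H}(\sigma)=1$ if the first constituent of $\sigma$ lying in $H$ belongs to $E$, and $\widehat{E|H}(\sigma)=0$ otherwise. A ranking *satisfies* $\mathcal F$ if it gives the value 1 to every member of $\mathcal F$. The *truth function* of a combination $Y$ is

$$
\widehat Y=\sum_jc_j\prod_{E|H\in\mathcal G_j}\widehat{E|H}.
$$

Each $P$ determines a probability on rankings,

$$
\pi_P(\sigma)=\prod_{t=1}^mP(\sigma_t|\sigma_t\vee\dots\vee\sigma_m).
$$

Each ranking $\sigma$ determines a conditional probability $P_\sigma(E|H)=\widehat{E|H}(\sigma)$, and $\pi_{P_\sigma}$ is concentrated on $\sigma$. We denote by $w\star\sigma$ the ranking obtained from $\sigma$ by moving $w$ to the first place.

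The next result is essentially contained in [7, 8, 9]. We prove it in the form that we need.

**Theorem 1.** *For every combination $Y$, every $P$ and every $w\in\Omega$,*

$$
\mathbb P(Y)=\sum_\sigma\pi_P(\sigma)\widehat Y(\sigma),\qquad Y(w)=\sum_\sigma\pi_P(\sigma)\widehat Y(w\star\sigma). \tag{2}
$$

*Moreover, the following are equivalent: (i) $Y\ge0$; (ii) $\mathbb P(Y)\ge0$ for every $P$; (iii) $\widehat Y\ge0$.*

*Proof.* See Appendix A.

**Remark 1.** By Theorem 1, two combinations are equal if and only if their truth functions are equal. Hence the operation $\mathcal C(\mathcal G)\wedge\mathcal C(\mathcal G')=\mathcal C(\mathcal G\cup\mathcal G')$ extends bilinearly to combinations, and it corresponds to the product of truth functions. For a polynomial $q$, the powers in $q(Y)$ will always be computed with $\wedge$, and not as numerical powers of the random quantity $Y$.

It also follows that $\mathcal F$ is p-consistent if and only if some ranking satisfies it. Otherwise $\mathcal C(\mathcal F)=0$ and there is nothing to reduce.

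**Lemma 1.** *Let $(D_1,\dots,D_s)$ be an ordered partition of $\Omega$. Among the rankings which list $D_1$ first, then $D_2$, and so on, the value of $\widehat{E|H}$ depends only on the order inside the first block which meets $H$.*

*Proof.* That block contains the first constituent lying in $H$. ∎

Given a ranking $\tau$ and $k$ disjoint pairs of adjacent positions, we denote by $\tau^J$, for $J\subseteq\{1,\dots,k\}$, the ranking obtained by exchanging the two terms of each pair with index in $J$. Let $\xi\in\{0,1\}^k$ be the indicator vector of $J$. We apply Lemma 1, taking as blocks the $k$ pairs and the remaining single terms, and obtain:

$$
\widehat{E|H}(\tau^J)\ \text{ is constant, or equals }\xi_j\text{ or }1-\xi_j\text{ for one fixed } j. \tag{3}
$$

## 3 The Exit Count

In this section we fix a family $\mathcal F=\{E_1|H_1,\dots,E_n|H_n\}$.

**Definition 2.** A *word* is a finite sequence of constituents, with repetitions allowed. Its *support* is the set of its terms. A word is *good* if, for each $i$, its first term in $H_i$, if there is one, belongs to $E_i$. A subset of $\Omega$ is *admissible* if it is the support of a good word.

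**Proposition 1.**

*(a) The empty set is admissible, and the union of two admissible sets is admissible.*

*(b) A ranking satisfies $\mathcal F$ if and only if all its initial segments are admissible.*

*(c) If $\mathcal F$ is p-consistent, every chain of admissible sets consists of initial segments of a single ranking which satisfies $\mathcal F$.*

*Proof.* (a) The empty word is good, and the concatenation of two good words is good.

(b) If $\sigma$ satisfies $\mathcal F$, all its prefixes are good. Conversely, let $\sigma_t$ be the first term of $\sigma$ in $H_i$. Then $\sigma[t]\cap H_i=\{\sigma_t\}$, so the admissibility of $\sigma[t]$ forces $\sigma_t\in E_i$.

(c) By p-consistency $\Omega$ is admissible, and we add it to the chain. Concatenate, in increasing order, good words whose supports are the members of the chain. Then keep only the first occurrence of each constituent. ∎

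The admissible sets form an antimatroid. A closely related correspondence between nonmonotonic consequence relations and convex geometries is due to Marti and Pinosio [20]. We now count how often a ranking leaves the family of admissible sets.

**Definition 3.** A position $t\geq 1$ is an *exit* of the ranking $\sigma$ if $\sigma[t-1]$ is admissible and $\sigma[t]$ is not. The *order* $k$ of a p-consistent family is the largest number of exits of a ranking.

For $A\subseteq\Omega$ and $w\notin A$, consider the combination

$$
\mathcal B(A,w)=\sum_{T\subseteq A}(-1)^{|T|}\;w|(\overline A\vee T), \tag{4}
$$

whose prevision is a Block-Marschak polynomial (see [2, 6]). Let $R$ be the set of constituents which precede $w$ in $\sigma$. The conditional event $w|(\overline A\vee T)$ has the value 1 at $\sigma$ exactly when $R\subseteq A\setminus T$. Summing over $T$, we find that $\widehat{\mathcal B(A,w)}(\sigma)$ is 1 if $R=A$ and 0 otherwise.

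**Definition 4.** The *exit count* of $\mathcal F$ is $\mathcal N=\sum\mathcal B(A,w)$, where the sum is over the pairs $(A,w)$ such that $A$ is admissible and $A\cup\{w\}$ is not.

Thus $\mathcal N$ has length at most 1, and $\widehat{\mathcal N}(\sigma)$ is the number of exits of $\sigma$. By Proposition 1, for a p-consistent family of order $k$,

$$
\widehat{\mathcal N}(\sigma)\in\{0,1,\dots,k\},\qquad \widehat{\mathcal N}(\sigma)=0\iff\sigma\text{ satisfies }\mathcal F. \tag{5}
$$

**Remark 2.** The exit count and the order do not change when the algebra is enlarged. Indeed, let $\varphi$ send each new constituent to the old one containing it. A word is good if and only if its image under $\varphi$ is good. Given a set $A$ of new constituents, a good word with support $\varphi(A)$ lifts to a good word with support $A$, by replacing each term $w$ with a list of $A\cap\varphi^{-1}(w)$. So $A$ is admissible if and only if $\varphi(A)$ is.

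A new ranking therefore has as many exits as the old ranking given by the order of first appearance in its image, and every old ranking arises in this way. Consequently, the impossibility results below allow any finite number of auxiliary events.

The next result finds, inside any conjunction of order $k$, a copy of the conjunction of $k$ free Boolean variables.

**Theorem 2.** *Let $\mathcal F$ be p-consistent, of order $k$. There are a ranking $\tau$ and $k$ disjoint pairs of adjacent positions such that $\widehat{\mathcal N}(\tau^J)=|J|$ for every $J\subseteq\{1,\dots,k\}$.*

*Proof.* See Appendix A.

## 4 Reduction to Shorter Conjunctions

### 4.1 Exact and approximate reduction

We treat exact representations, approximations and one-sided bounds together. Assertion (ii) below shows that nothing is gained by admitting arbitrary polynomial formulas of the same degree for the prevision.

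**Theorem 3.** *Let $\mathcal F$ be p-consistent, of order $k$, and set $\mathcal C=\mathcal C(\mathcal F)$ and $z=\mathbb P(\mathcal C)$. Given an integer $r\ge0$ and real numbers $a\le b$ and $c\le d$, the following are equivalent.*

*(i) There is a combination $Y$ of length at most $r$ such that*
$$a\,\mathcal C+c(1-\mathcal C)\le Y\le b\,\mathcal C+d(1-\mathcal C).$$

*(ii) There is a real polynomial $R$ of degree at most $r$ in the conditional probabilities $P(E|H)$ of the algebra such that, for every $P$,*
$$az+c(1-z)\le R\le bz+d(1-z).$$

*(iii) There is a real polynomial $q$ in one variable, of degree at most $r$, with $q(0)\in[a,b]$ and $q(1),\dots,q(k)\in[c,d]$.*

*When (iii) holds, one can take $Y=q(\mathcal N)$.*

*Proof.* See Appendix A.

**Corollary 1.** *If $\mathcal F$ is p-consistent, of order $k$, then*

$$
\mathcal C(\mathcal F)=\bigwedge_{j=1}^k\Big(1-\frac{\mathcal N}{j}\Big). \tag{6}
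$$

*The order is the least length of a combination equal to $\mathcal C(\mathcal F)$. It is also the least degree of a polynomial in conditional probabilities equal to $\mathbb P(\mathcal C(\mathcal F))$ for every $P$. Moreover, $k\le\min\{n,\lfloor m/2\rfloor\}$.*

*Proof.* Take $a=b=1$ and $c=d=0$ in Theorem 3. A polynomial with $q(0)=1$ and roots $1,\dots,k$ has degree at least $k$, and $\prod_{j=1}^k(1-t/j)$ is such a polynomial. Since $\mathcal C(\mathcal F)$ has length at most $n$, we get $k\le n$. Theorem 2 gives $2k\le m$. ∎

Let $\varepsilon(k,r)$ be the least $\varepsilon$ for which some polynomial $q$ of degree at most $r$ satisfies $|q(0)-1|\le\varepsilon$ and $|q(j)|\le\varepsilon$ for $j=1,\dots,k$. By symmetrization [22], this is the least uniform error of a polynomial of degree at most $r$ for $\xi_1\cdots\xi_k$ on $\{0,1\}^k$.

**Corollary 2.** *Let $\mathcal F$ be p-consistent, of order $k$. If $Y$ ranges over the combinations of length at most $r$, then*

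$$
\min_Y\ \sup_{P,\,w}\,|\mathcal C(\mathcal F)(w)-Y(w)|\;=\;\min_Y\ \sup_P\,|\mathbb P(\mathcal C(\mathcal F))-\mathbb P(Y)|\;=\;\varepsilon(k,r).
$$

*Proof.* Apply Theorem 3 with $[a,b]=[1-\varepsilon,1+\varepsilon]$ and $[c,d]=[-\varepsilon,\varepsilon]$. By Theorem 1, the inequalities for random quantities and for previsions are equivalent. ∎

**Remark 3.** For $2^{-k}\le\varepsilon\le1/3$, the least $r$ with $\varepsilon(k,r)\le\varepsilon$ is known to be $\Theta(\sqrt{k\log(1/\varepsilon)})$ (see [23] for fixed $\varepsilon$, and [3]). By Corollary 2, this is the length needed to approximate any conjunction of order $k$ within $\varepsilon$, however many conjuncts it has.

Bonferroni inequalities also follow from (5) and Theorem 1: the combination $\sum_{j=0}^r(-1)^j\binom{\mathcal N}{j}$ is an upper bound on $\mathcal C(\mathcal F)$ for even $r$ and a lower bound for odd $r$. By De Morgan's Laws [10, Theorem 5], all these results pass to the disjunction of any family whose negations are p-consistent.

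### 4.2 Conjunctions which cannot be shortened

The case $k=n$ can be read directly from the logical relations.

**Theorem 4.** *A p-consistent family of $n$ conditional events has order $n$ if and only if its members can be numbered so that, for $i=1,\dots,n$,*

$$
E_iH_i\overline H_{i+1}\cdots\overline H_n\neq\emptyset
\qquad\text{and}\qquad
\overline E_iH_i\overline H_{i+1}\cdots\overline H_n\ne\emptyset. \tag{7}
$$

*Proof.* See Appendix A.

**Remark 4.** Condition (7) is inherited by subfamilies. It can therefore be tested by repeatedly removing any member which can be true, and can be false, while all the remaining members are void. This takes polynomial time when the constituents are listed.

Computing the order is NP-hard even with this input. Given a bipartite graph with parts $V$ and $V'$, take $\Omega=V\cup V'$ and one conditional event $v|(v\vee y)$ for each edge $vy$, with $v\in V$ and $y\in V'$. The family is p-consistent, and a set is admissible exactly when it contains all the neighbours of each of its elements in $V'$.

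The pairs of Theorem 2 are then edges $v_1y_1,\dots,v_ky_k$ such that $v_l$ is not adjacent to $y_j$ for $l>j$. Conversely, such a sequence of edges gives a ranking with $k$ exits: for $j=1,\dots,k$, list the unlisted neighbours of $y_j$ other than $v_j$, then $y_j$, then $v_j$, and put the remaining vertices at the end. So the order is the largest size of a submatrix of the biadjacency matrix which can be permuted into triangular form with nonzero diagonal. This is the largest size of a uniquely restricted matching, which is NP-hard to compute for bipartite graphs [13].

## 5 Bounds on the Prevision of the Conjunction

In this section we set $x_i=P(E_i|H_i)$, $z=\mathbb P(\mathcal C(\mathcal F))$ and $\nu=\mathbb P(\mathcal N)$. The lower Fréchet-Hoeffding bound $x_1+\dots+x_n-(n-1)$ of [10, Theorem 13] is linear, and it is exact when all the $x_i$ equal 1. We first show that there is a greatest bound with these two properties.

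**Theorem 5.** *Let $\mathcal F$ be p-consistent. Consider the combinations $L$ of length at most 1 such that $\mathbb P(L)\le z$ for every $P$, with $\mathbb P(L)=1$ whenever $x_1=\dots=x_n=1$. The greatest of them is $1-\mathcal N$. In particular,*

$$
x_1+\dots+x_n-(n-1)\;\le\;1-\nu\;\le\;z. \tag{8}
$$

*Proof.* See Appendix A.

There is no conflict with the sharpness theorem of [12], because $\nu$ generally involves conditional probabilities other than $x_1,\dots,x_n$. The same number $\nu$ also bounds $z$ from above.

**Theorem 6.** *Let $\mathcal F$ be p-consistent, of order $k$. For every $P$,*

$$
\max\{1-\nu,0\}\;\le\;z\;\le\;e^{-\nu}. \tag{9}
$$

*If $k\ge1$, every pair $(\nu,z)$ with $0\le\nu\le k$ and $\max\{1-\nu,0\}\le z\le(1-\nu/k)^k$ is attained by some $P$. Hence neither bound in (9) can be improved by a function of $\nu$ alone that is valid for all p-consistent families.*

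*Proof.* See Appendix A.

**Remark 5.** From (9) we get $0\le z-(1-\nu)\le\nu^2/2$. So one linear function of ordinary conditional probabilities gives the prevision of a probable conjunction up to a second-order error, with a constant which depends neither on $n$ nor on the logical relations.

The sum $\sum_i(1-x_i)$ cannot replace $\nu$ in the upper bound. For $n$ logically independent unconditional events, $x_1=\dots=x_n=z=1/2$ is coherent.

The upper bound also depends on the special form of $\pi_P$. The distribution with mass $1/2$ at each of the rankings $\tau$ and $\tau^{\{1,\dots,k\}}$ of Theorem 2 would give $z=1/2$ and $\nu=k/2$, which violates (9) for $k\ge2$.

## 6 Compound Conditionals on $m$ Constituents

The compound conditionals of [9] form a Boolean algebra whose atoms correspond to the rankings, each atom being written there as a conjunction of $m-1$ conditional events. Compound conditionals can thus be identified with the $\{0,1\}$-valued functions of a ranking. We now determine the space $V_r$ of the truth functions of all combinations of length at most $r$.

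Fix a linear order on $\Omega$. Read a ranking from the left, cut it after the first term which is smaller than its predecessor, and repeat on the remainder. This gives a unique factorization

$$
\sigma=\beta_1a_1\;\beta_2a_2\cdots\beta_da_d\;\beta_{d+1}.
$$

Here every $\beta_j$ is increasing and, for $j\le d$, the word $\beta_j$ is nonempty and $a_j$ is smaller than its last term. We set $d(\sigma)=d$ and

$$
\mathcal B_\sigma=\mathcal B(A_1,a_1)\wedge\dots\wedge\mathcal B(A_d,a_d),
$$

where $A_j$ is the set of predecessors of $a_j$ in $\sigma$. By (4), $\mathcal B_\sigma$ has integer coefficients and length at most $d(\sigma)$.

**Theorem 7.** *A real function $f$ of the rankings belongs to $V_r$ if and only if*

$$
\sum_{J\subseteq\{1,\dots,r+1\}}(-1)^{|J|}f(\tau^J)=0 \tag{10}
$$

*for every ranking $\tau$ and every choice of $r+1$ disjoint pairs of adjacent positions. The functions $\widehat{\mathcal B}_\sigma$ with $d(\sigma)\le r$ form a basis of $V_r$, in which integer-valued functions have integer coordinates.*

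*Proof.* See Appendix A.

**Corollary 3.** *On an algebra with $m\ge2$ constituents, every compound conditional is an integer combination of conjunctions of at most $\lfloor m/2\rfloor$ conditional events. Two probabilities on the Boolean algebra of conditionals which agree on these conjunctions coincide. Both assertions fail for any smaller length.*

*Proof.* For $r=\lfloor m/2\rfloor$ condition (10) is vacuous, which gives both assertions. Now fix $\tau$ and $\lfloor m/2\rfloor$ disjoint adjacent pairs, and let $r=\lfloor m/2\rfloor-1$. The indicator of $\tau$ violates (10). Also by (10), the uniform distributions on the rankings $\tau^J$ with $|J|$ even and with $|J|$ odd give the same expectation to every member of $V_r$. ∎

**Remark 6.** On a given set of $s\ge2$ constituents there are $s-1$ factors of the form $\beta a$. Hence

$$
\sum_{m\ge0}\frac{u^m}{m!}\sum_\sigma t^{d(\sigma)}=\frac{e^u}{1-t\,(1+(u-1)e^u)},
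$$

which is the known generating function for non-overlapping descents [18]. The first dimensions are as follows.

| $m$ | $\dim V_1$ | $\dim V_2$ | $\dim V_3$ |
|---|---|---|---|
| 3 | 6 | 6 | 6 |
| 4 | 18 | 24 | 24 |
| 5 | 50 | 120 | 120 |
| 6 | 130 | 630 | 720 |

The case $r=1$ of Theorem 7 corresponds to known facts about the random ordering polytope (see [6, 14, 15]).

The relations (10) also occur in algebra. If rankings are read as noncommutative monomials, the alternating sums in (10) span the multilinear part of the $(r+1)$-th power of the commutator ideal. By a theorem of Mal'tsev [19], that power is the ideal of polynomial identities of the real upper triangular matrices of size $r+1$. So $\dim V_r$ is the $m$-th codimension of this matrix algebra. The counting is therefore known in another language, and what Theorem 7 adds is its identification with conjunctions of conditional events.

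## 7 Applications to Some Inference Rules

We compute the order for some families considered in [10, Sections 9 and 10]. The basic events are logically independent, except in the last example.

**Cut and Weak Transitivity.** It is shown in [10] that $(C|AB)\wedge(B|A)=BC|A$ and that $(C|B)\wedge(B|A)\wedge(A|(A\vee B))=ABC|(A\vee B)$. Both premise sets have order 1, so that $z=1-\nu$.

**Generalized Or rule.** The premises $C|A_1,\dots,C|A_n$ satisfy (7), so their order is $n$. Although they share a consequent, their conjunction is exactly as hard to approximate as that of $n$ logically independent conditional events.

**Boole's example.** The family $\{C|A,\,C|B,\,C|AB\}$ satisfies (7) in this order, since $C$ can be true or false on each of $A\overline B$, $\overline AB$ and $AB$. Its conjunction is not a combination of conjunctions of two conditional events.

**Affirmation of the consequent.** The premises $\{C,\,C|A\}$ satisfy (7) and have order 2. So $C\wedge(C|A)$ differs not only from $C|(A\vee\overline C)$, but from every combination of length 1. The admissible sets are $\emptyset$, $\overline AC$, $\overline A$, and the sets containing the constituent $AC$. There is one exit if the ranking starts in $\overline C$, and one if $A\overline C$ follows $\overline AC$ and precedes $AC$. Therefore

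$$
\mathcal N=\overline C+\overline C|A-\overline C|(A\vee C),
$$

and (8) gives

$$
\mathbb P[C\wedge(C|A)]\;\ge\;P(C)+P(C|A)-1+P(\overline C|(A\vee C)).
$$

The last term is the gain over the linear Fréchet-Hoeffding bound.

**A reduction without redundant premises.** Let $A_1,\dots,A_n,B$ be nonempty and pairwise incompatible. No member of $\{A_i|(A_i\vee B):i=1,\dots,n\}$ is p-entailed by the others, as is seen from a ranking which places $B$ before $A_i$ and after all the other $A_l$. Nevertheless the order is 1. Indeed, inclusion-exclusion on truth functions gives

$$
\bigwedge_{i=1}^nA_i|(A_i\vee B)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\;B\Big|\Big(B\vee\bigvee_{i\in S}A_i\Big).
$$

## 8 Conclusions

We associated with each finite p-consistent family an exit count $\mathcal N$, which is a linear combination of conditional events, and we proved that the conjunction is a polynomial in $\mathcal N$. Its degree $k$ is the least length of an exact representation, and it determines the best uniform approximation of every shorter length. We characterized the case $k=n$, obtained the bounds $\max\{1-\nu,0\}\le z\le e^{-\nu}$, and described the combinations of each length on a finite algebra.

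We have not determined whether, for a fixed order $k\geq 2$, the upper bound can be lowered to $(1-\nu/k)^k$. By Theorem 6, a positive answer would show that the set of coherent pairs $(\nu,z)$ also depends only on the order. The sum defining $\mathcal N$ may have exponentially many terms, and it would be useful to know which families admit a short expression for it.

## A Appendix

**Proof of Theorem 1.** For $U\subseteq\Omega$ define a probability on the rankings of $U$ by

$$
\pi^U(\sigma)=P(\sigma_1|U)\,\pi^{U\setminus\{\sigma_1\}}(\sigma_2,\sigma_3,\dots),
$$

the empty ranking having probability 1. Thus $\pi^\Omega=\pi_P$.

We claim that, for $\emptyset\ne H\subseteq U$, the ranking induced on $H$ under $\pi^U$ has distribution $\pi^H$. We argue by induction on $|U|$ and distinguish whether the first term lies outside or inside $H$. The probability of inducing $\tau$ is

$$
(1-P(H|U))\,\pi^H(\tau)+P(\tau_1|U)\,\pi^{H\setminus\{\tau_1\}}(\tau_2,\tau_3,\dots).
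$$

This equals $\pi^H(\tau)$, because $P(\tau_1|U)=P(H|U)P(\tau_1|H)$.

By linearity it suffices to prove (2) for $Y=\mathcal C_S$. The case $S=\emptyset$ is trivial, and we use induction on $|S|$ for the first formula. The function $\widehat{\mathcal C}_S$ depends only on the ranking induced on $H_S$. By the claim, this ranking starts with $w$ with probability $P(w|H_S)$, and it continues according to $\pi^{H_S\setminus\{w\}}$.

If $w\in\overline E_iH_i$ for some $i\in S$, then $\widehat{\mathcal C}_S=0$. Otherwise $\widehat{\mathcal C}_S=\widehat{\mathcal C}_{S(w)}$, which depends only on the ranking induced on $H_{S(w)}\subseteq H_S\setminus\{w\}$. By the claim and the inductive hypothesis, its expectation is $x_{S(w)}$. By (1), the expectation of $\widehat{\mathcal C}_S$ is therefore $x_S$.

For any $w\in\Omega$, the value $\widehat{\mathcal C}_S(w\star\sigma)$ is $0$ or $\widehat{\mathcal C}_{S(w)}(\sigma)$, according to the two cases in (1). Taking expectations gives the second formula.

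By (2), assertion (iii) implies (i) and (ii). Conversely, under $P_\sigma$ we have $Y(\sigma_1)=\mathbb P(Y)=\widehat Y(\sigma)$, so each of (i) and (ii) implies (iii). ∎

**Proof of Theorem 2.** For $k=0$ any ranking will do. Otherwise let $\sigma$ have exits $t_1<\dots<t_k$. Set $y_j=\sigma_{t_j}$, $A_j=\sigma[t_j-1]$ and $A_{k+1}=\Omega$. All the sets $A_j$ are admissible, while $A_j\cup\{y_j\}$ is inadmissible and contained in $A_{j+1}$. By Proposition 1(c), the $A_j$ are initial segments of a ranking $\rho$ which satisfies $\mathcal F$.

Fix $j\le k$ and let $K$ run through the initial segments of $\rho$ from $A_j$ to $A_{j+1}$. The set $K\cup\{y_j\}$ is inadmissible at the beginning and admissible at the end. Hence there are consecutive segments $K_j$ and $K_j\cup\{v_j\}$ in this range such that

$$
K_j,\quad K_j\cup\{v_j\},\quad K_j\cup\{v_j,y_j\}\quad\text{are admissible, and}\quad K_j\cup\{y_j\}\quad\text{is not.} \tag{11}
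$$

In particular $y_j\notin K_j\cup\{v_j\}$. For $j<k$ we have $K_j\cup\{v_j,y_j\}\subseteq A_{j+1}\subseteq K_{j+1}$. So the admissible sets in (11), for $j=1,\dots,k$, form a chain. By Proposition 1(c) they are initial segments of a ranking $\tau$ which satisfies $\mathcal F$. In $\tau$, each $v_j$ is immediately followed by $y_j$, and these $k$ pairs are disjoint.

Exchanging $v_j$ and $y_j$ alters exactly one initial segment: it replaces $K_j\cup\{v_j\}$ by the inadmissible set $K_j\cup\{y_j\}$. The preceding segment $K_j$ is altered by none of the exchanges. Thus $\tau^J$ has one exit for each $j\in J$, and no others. ∎

**Proof of Theorem 3.** (iii) ⇒ (i). The combination $Y=q(\mathcal N)$ has length at most $r$. By (5), its truth function lies in $[a,b]$ where $\widehat{\mathcal C}=1$ and in $[c,d]$ where $\widehat{\mathcal C}=0$. The two inequalities follow from Theorem 1.

(i) ⇒ (ii). By induction in (1), the prevision of a conjunction of $s$ conditional events is a polynomial of degree at most $s$ in conditional probabilities. Take $R=\mathbb P(Y)$ and apply Theorem 1.

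(ii) ⇒ (iii). Take $\tau$ as in Theorem 2 and evaluate $R$ at the conditional probabilities $P_{\tau^J}$. By (3), the result is a polynomial $g(\xi)$ of degree at most $r$ on $\{0,1\}^k$, which we may take to be multilinear. Under $P_{\tau^J}$ we have $z=1$ if $J=\emptyset$ and $z=0$ otherwise. Hence $g(0)\in[a,b]$, and $g(\xi)\in[c,d]$ for $\xi\ne0$.

Let $q(j)$ be the average of $g$ over the vectors with exactly $j$ ones. The average of a multilinear monomial of degree $s$ is $\binom js/\binom ks$, a polynomial of degree $s$ in $j$. So $q$ is given by a polynomial of degree at most $r$, and it has the required values. ∎

**Proof of Theorem 4.** Assume (7), and choose constituents $v_i$ and $y_i$ in its first and second event, respectively. Both lie in $H_i$, while $v_l,y_l\notin H_i$ for $l<i$. So these $2n$ constituents are distinct, and the word $v_1y_1\cdots v_ny_n$ is good.

Consider a ranking which begins with $y_1v_1\cdots y_nv_n$. Its initial segment of size $2i-2$ is admissible. The next segment meets $H_i$ only in $y_i\notin E_i$, so it is inadmissible. Thus $k\ge n$, and $k=n$ by Corollary 1.

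Conversely, let $k=n$. Take $\tau$ as in Theorem 2, with the pairs $(v_j,y_j)$ numbered from left to right. For each $j$, some member of $\mathcal F$ has value 1 at $\tau$ and value 0 at $\tau^{\{j\}}$. By (3), different indices $j$ give different members, so we can number this member $E_j|H_j$.

Its value changes when $v_j$ and $y_j$ are exchanged. Hence both lie in $H_j$, no earlier term of $\tau$ lies in $H_j$, and we have $v_j\in E_j$ and $y_j\notin E_j$. In particular $v_i,y_i\notin H_j$ for $i<j$, which proves (7). ∎

**Proof of Theorem 5.** By (5) and Theorem 1, $1-\mathcal N\le\mathcal C(\mathcal F)$. If all the $x_i$ equal 1, then $\pi_P$ is concentrated on rankings which satisfy $\mathcal F$, so $\nu=0$. Thus $1-\mathcal N$ has both properties.

Let $L$ have both properties. Using the conditional probabilities $P_\sigma$, we see that $\widehat L=1$ on the rankings which satisfy $\mathcal F$ and $\widehat L\le0$ on the others. It remains to show that $\widehat L(\sigma)\le1-s$ when $\sigma$ has exits $t_1<\dots<t_s$, with $s\ge1$.

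Set $A_1=\emptyset$, $A_j=\sigma[t_j-1]$ for $2\le j\le s$, and $A_{s+1}=\Omega$. By Proposition 1(c), these sets are initial segments of a ranking $\tau$ which satisfies $\mathcal F$. Let $\tau^{(j)}$ be obtained from $\tau$ by ordering the block $A_{j+1}\setminus A_j$ as in $\sigma$. Then $\tau^{(j)}$ has the inadmissible initial segment $\sigma[t_j]$, so $\widehat L(\tau^{(j)})\le0$.

By Lemma 1, on the rankings with these blocks, $\widehat L$ is a sum of functions each of which depends on the order inside one block. Therefore

$$
\widehat L(\sigma)-\widehat L(\tau)=\sum_{j=1}^s\big(\widehat L(\tau^{(j)})-\widehat L(\tau)\big)\le-s.
$$

So $\widehat L\le1-\widehat{\mathcal N}$, and $L\le1-\mathcal N$ by Theorem 1. Taking $L=\sum_iE_i|H_i-(n-1)$ gives (8). ∎

**Proof of Theorem 6.** The lower bound follows from (8). For the upper bound we use a cyclic shift argument in the spirit of Spitzer [24], on the independent sequences of van Fraassen's model [16].

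*Step 1: reduction to positive probabilities.* Set $U_0=\Omega$ and $U_{l+1}=\{w\in U_l:P(w|U_l)=0\}$, until the empty set is reached. For $\delta>0$, let $p_\delta$ be the strictly positive probability with $p_\delta(w)$ proportional to $\delta^lP(w|U_l)$ for $w\in U_l\setminus U_{l+1}$. Given $H\ne\emptyset$, let $l$ be the largest index with $H\subseteq U_l$. Then $P(H|U_l)>0$ and

$$
\lim_{\delta\to0}\frac{p_\delta(EH)}{p_\delta(H)}=\frac{P(EH|U_l)}{P(H|U_l)}=P(E|H).
$$

Both $z$ and $\nu$ are polynomials in conditional probabilities. So we may assume that $P$ comes from a strictly positive probability $p$ on $\Omega$. Then $z>0$, by p-consistency and (2).

*Step 2: two sets of words.* Draw constituents independently with distribution $p$. Almost surely all of them appear, and their order of first appearance is a ranking $\sigma$ with distribution $\pi_P$. For a word $u$, let $p(u)$ be the product of the probabilities of its terms.

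Let $\mathcal D$ be the set of words which are not good, but all of whose proper prefixes are good. The ranking $\sigma$ fails to satisfy $\mathcal F$ exactly when the sequence of draws has a prefix in $\mathcal D$, and there is at most one such prefix.

Let $\mathcal E$ be the set of words whose support is inadmissible, but becomes admissible when the last term is deleted. The exits of $\sigma$ correspond bijectively to the prefixes of the sequence of draws which lie in $\mathcal E$. By (2),

$$
\sum_{d\in\mathcal D}p(d)=1-z,\qquad\sum_{u\in\mathcal E}p(u)=\nu. \tag{12}
$$

*Step 3: every $u\in\mathcal E$ is a concatenation of words of $\mathcal D$.* By repeatedly removing the shortest prefix which is not good, we write $u=d_1\cdots d_jg$, with each $d_i\in\mathcal D$ and $g$ good. Suppose that $g$ is nonempty. Then it contains the last term of $u$. So the support of $u$ is the union of the support of $g$ and the support of $u$ without its last term. Both sets are admissible, and by Proposition 1(a) so is their union, a contradiction. Hence $g$ is empty and $j\ge1$.

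*Step 4: cyclic shifts.* Let $T_j$ be the set of tuples $(d_1,\dots,d_j)\in\mathcal D^j$ whose concatenation lies in $\mathcal E$. We claim that the images of $T_j$ under the $j$ cyclic shifts of the coordinates are pairwise disjoint.

Otherwise there are a tuple $(d_1,\dots,d_j)$ and indices $i\ne i'$ such that the shifts ending with $d_i$ and with $d_{i'}$ both lie in $T_j$. The support of $d_1\cdots d_j$ is then inadmissible. Deleting the last term of $d_i$ leaves an admissible support, and so does deleting the last term of $d_{i'}$. The two deleted positions are different, so the union of these two supports is the whole support. This contradicts Proposition 1(a).

Cyclic shifts preserve the weight $p(d_1)\cdots p(d_j)$, and by (12) the total weight of $\mathcal D^j$ is $(1-z)^j$. So $T_j$ has weight at most $(1-z)^j/j$. By Step 3 and (12),

$$
\nu\le\sum_{j\ge1}\frac{(1-z)^j}{j}=-\log z,
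$$

which proves (9).

*Step 5: attained values.* Take $\tau$ and the pairs $(v_j,y_j)$ of Theorem 2, and divide $\tau$ into these $k$ pairs and single terms. Given $\theta\in[0,1]^k$, define $P(\cdot|H)$ from the first block $D$ which meets $H$. If $D\cap H$ is a single constituent, give it probability 1. If $D\cap H=\{v_j,y_j\}$, give probability $1-\theta_j$ to $v_j$ and $\theta_j$ to $y_j$.

This is a conditional probability. The distribution $\pi_P$ is that of $\tau^J$, where each $j$ belongs to $J$ independently with probability $\theta_j$. Hence

$$
\nu=\sum_{j=1}^k\theta_j,\qquad z=\prod_{j=1}^k(1-\theta_j).
$$

For fixed $\nu\in[0,k]$ the possible vectors $\theta$ form a convex set. The product equals $\max\{1-\nu,0\}$ when $\theta_1=\min\{\nu,1\}$, and it equals $(1-\nu/k)^k$ when all the $\theta_j$ are equal. By continuity it takes every intermediate value.

Finally, families of every order exist by Theorem 4, and $(1-\nu/k)^k\to e^{-\nu}$ as $k\to\infty$. ∎

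**Proof of Theorem 7.** If $f\in V_r$, then by (3) the function $f(\tau^J)$ is a polynomial of degree at most $r$ in $\xi\in\{0,1\}^{r+1}$. Each monomial omits some variable, so (10) holds.

For the converse, order the rankings lexicographically. We have $\widehat{\mathcal B}_\sigma(\tau)=1$ if $\tau$ is obtained from $\sigma$ by rearranging the terms inside each $\beta_j$, and $\widehat{\mathcal B}_\sigma(\tau)=0$ otherwise. Since the $\beta_j$ are increasing, $\sigma$ is the least of these rankings. So the matrix $(\widehat{\mathcal B}_\sigma(\tau))$, with rows and columns restricted to the rankings with $d\le r$, is a triangular integer matrix with unit diagonal.

It follows that the functions $\widehat{\mathcal B}_\sigma$ with $d(\sigma)\le r$ are linearly independent. Moreover, given $f$, exactly one linear combination $g$ of them agrees with $f$ at every $\tau$ with $d(\tau)\le r$. Its coefficients are integers if $f$ is integer-valued.

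Assume that $f$ satisfies (10). Since $g\in V_r$, so does $h=f-g$. Suppose that $h\ne0$, and let $\tau$ be the least ranking with $h(\tau)\ne0$. Then $d(\tau)\ge r+1$. The last two terms of each of the first $r+1$ factors $\beta_ja_j$ of $\tau$ form disjoint adjacent pairs, each in decreasing order. For these pairs, $\tau^J$ precedes $\tau$ whenever $J\ne\emptyset$. Thus (10) reduces to $h(\tau)=0$, a contradiction. Hence $f=g\in V_r$, and the stated functions form a basis. ∎
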